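# The memory cost of debiasing in high-dimensional linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiasing with the Moore–Penrose pseudoinverse scales well because each confidence interval uses one column of the design and a small summary of the others. Its validity rests on a symmetry assumption. This paper determines how large the summary must be without that assumption. Consider $n$ observations, $p$ Gaussian regressors, $s$ nonzero coefficients, and a summary of $B$ bits collected in one pass over the columns. Up to constants, the minimax length of a confidence interval is $n^{-1/2}+s\log p/\sqrt{nm}$, where $m$ is $B/p$ truncated to the range $[s\log p,n]$. Debiasing therefore gains nothing in rate below order $ps\log p$ bits, and root-$n$ intervals require order $p(s\log p)^2$ bits. An explicit estimator attains the bound without sparsity of the precision matrix. When $p$ is large relative to $ns$, additional passes do not help until the product of passes and memory is nearly linear in $p$.

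## 1 Introduction

In a genome wide association study, the regressor matrix can be too large to hold in memory and is commonly processed one variable at a time. An inferential method fits this workflow if it can forget each variable after reading it, apart from an update to a small summary.

Debiasing methods correct the lasso with an approximate inverse of the regressor matrix (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Constructing this inverse involves comparing every variable with every other. With $s$ nonzero coefficients, debiasing yields intervals of length $n^{-1/2}+s\log p/n$, which Cai and Guo (2017) prove to be minimax.

Boot and Nibbering (2017) avoid these comparisons with a scaled Moore–Penrose pseudoinverse. Their interval for a coefficient depends on the other variables only through an initial fit and the $n\times n$ matrix $XX^\top$. They establish validity for spherically symmetric regressors, and report severe undercoverage for some asymmetric designs, such as grouped regressors. It is tempting to attribute this failure to the pseudoinverse. Could a better summary of similar size remove the symmetry assumption?

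This paper shows that it cannot, and finds the size that is needed. We allow any summary of $B$ bits that can be collected in one pass over the variables, and we provide the response and the lasso fit for free. The shortest valid intervals have length of order

$$
\frac1{\sqrt n}+\frac{s\log p}{\sqrt{n\,m_B}},\qquad m_B=\min\big\{n,\ \max\{B/p,\ s\log p\}\big\}. \tag{1}
$$

The upper and lower bounds agree up to constants for every $B$, and $B\ge np$ gives the rate of Cai and Guo (2017). For $B\le ps\log p$, the best procedure ignores the summary and surrounds the lasso with its $l_2$ error bound. At the sparsity boundary $s\log p\asymp\sqrt n$, root-$n$ inference needs as many bits, in order, as $X$ has entries.

We also study repeated passes. If the product of passes and memory is at most $p^{1-\epsilon}$, and $ns\le p^{1-\epsilon}$, the uncorrected lasso remains rate optimal. No number of passes gives root-$n$ intervals from a summary of $o(p)$ bits.

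Other closed-form or spectral corrections are studied by Bühlmann (2013), Battey and Reid (2023), Li and Sur (2023) and Banerjee et al. (2025). Research on memory limits in regression and correlation detection mostly lets the *observations* arrive in sequence (Steinhardt and Duchi, 2015; Dagan and Shamir, 2018), as does the online debiased lasso of Han et al. (2021). Closer to our access model, Hadar et al. (2019) and Sahasranand and Tyagi (2021) bound the communication needed to estimate or test correlations between variables held by two parties. We are not aware of an earlier minimax rate for regression intervals when the variables arrive in sequence.

Our hard instances adapt the cancellation device of Ren et al. (2015) and Cai and Guo (2017). The use of hypercontractivity against one-way summaries follows Gavinsky et al. (2008) and Sahasranand and Tyagi (2021), and the argument for repeated passes is in the style of Bar-Yossef et al. (2004). The estimator uses exponentiated gradient updates (Kivinen and Warmuth, 1997) with averaging (Nemirovski et al., 2009).

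Section 2 defines the procedures and the estimator. Section 3 states the results and Section 4 concludes. All proofs are in the appendices.

**Notation.** The columns of $X$ are $x_1,\dots,x_p$, and $e_j$ is the $j$-th unit vector. An unmarked norm is Euclidean. We write $\mathrm{TV}$ for total variation distance, $D$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information, in nats. Densities and the norms $\|f\|_q$ of functions are taken with respect to the standard Gaussian measure. Positive constants $c,C$ may change between lines and depend only on the fixed constants in the assumptions and theorems. We write $a\asymp b$ if $c\le a/b\le C$.

## 2 High-dimensional linear regression

We observe

$$
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
$$

where the $n\times p$ matrix $X$ has independent $N(0,\Sigma)$ rows and is independent of $\varepsilon$. The initial estimator and its residuals are

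$$
\hat\beta^{\rm lasso}\in\arg\min_b\Big\{\frac1n\|y-Xb\|^2+C_\lambda\sqrt{\frac{\log p}{n}}\,\|b\|_1\Big\},\qquad \hat\varepsilon=y-X\hat\beta^{\rm lasso}.
$$

### 2.1 Debiasing from a summary

Let $K_\gamma=XX^\top+\gamma I_n$. The pseudoinverse estimator ($\gamma=0$) and ridge estimator ($\gamma>0$) of Boot and Nibbering (2017), with their standard errors, can be written as

$$
\hat\beta_j=\hat\beta_j^{\rm lasso}+\frac{x_j^\top K_\gamma^{-1}\hat\varepsilon}{x_j^\top K_\gamma^{-1}x_j},\qquad
\widehat{\rm se}_j=\hat\sigma\,\frac{(x_j^\top K_\gamma^{-2}x_j)^{1/2}}{x_j^\top K_\gamma^{-1}x_j}. \tag{2}
$$

Given the initial fit, one pass accumulates $XX^\top=\sum_jx_jx_j^\top$. Each interval is then computed from this matrix and its own column. The following definition keeps this structure and leaves the computations unrestricted.

**Definition 1.** A *$(B,T)$-procedure* has free access to $y$, $\hat\beta^{\rm lasso}$, $\hat\varepsilon$ and an independent random seed. It reads $x_1,\dots,x_p$ in this order $T$ times, and retains a state in $\{0,1\}^B$ between columns. Each update is an arbitrary measurable function of the current state, the current column and the free information. The interval $\mathrm{CI}_j$ is an arbitrary measurable function of the final state, $x_j$ and the free information.

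Suppose the entries of $XX^\top$ are stored with $O(\log p)$ bits and $\sigma$ is estimated from the lasso fit. Then (2) is a $(B,1)$-procedure with $B=O(n^2\log p)$. So is any variant that replaces $K_\gamma^{-1}$ by another function of $XX^\top$.

### 2.2 The approximate inverse

Our estimator learns an approximate inverse from $m$ coarsely rounded observations and applies it to the other $n-m$. It therefore needs vectors $\hat\theta_j$ for which the *population* error $\|\Sigma\hat\theta_j-e_j\|_\infty$ is small. The program of Javanmard and Montanari (2014) constrains only the error in the sample on which it is solved. The usual guarantees for nodewise regression require a sparse $\Sigma^{-1}$.

We use a recursion instead. Let $H_1,\dots,H_m$ be independent unbiased estimates of $\Sigma$. Let $\eta=\sqrt{\log p/m}$, and let $c_0$ be a small constant. For each $j$, start from $G_0=0$ and compute

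$$
\theta_t=\frac{c_0}{\eta}\,\frac{\sinh(\eta G_{t-1})}{\sum_{l=1}^p\cosh(\eta G_{t-1,l})},\qquad
G_t=G_{t-1}+e_j-H_t\theta_t,\qquad
\hat\theta_j=\frac1m\sum_{t=1}^m\theta_t, \tag{3}
$$

where $\sinh$ acts entrywise. Each $\theta_t$ is fixed before $H_t$ is used. This lets a bound on the accumulated error $G_m$ transfer to the population.

### 2.3 Inference

**Algorithm 1** (Debiasing from $m$ rounded observations).

1. Draw independent $U_{tl}\sim{\rm Unif}[-\frac12,\frac12]$ from the seed.
2. On reading column $l$, store the nearest integer $k_{tl}$ to $X_{tl}+U_{tl}$ for each $t\le m$. Also store $z_l=(n-m)^{-1}\sum_{t>m}X_{tl}\hat\varepsilon_t$, rounded to the nearest point $\tilde z_l$ of $p^{-2}\mathbb Z\cap[-p,p]$.
3. After the pass, set $\tilde x_t=(k_{tl}-U_{tl})_{l\le p}$ and $H_t=\tilde x_t\tilde x_t^\top-I_p/12$.
4. Compute $\hat\theta_j$ from (3) and return $\hat\beta_j=\hat\beta^{\rm lasso}_j+\hat\theta_j^\top\tilde z$ for every $j$. If the memory overflows, return the lasso.

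The corresponding intervals are $\hat\beta_j\pm C(n^{-1/2}+s\log p/\sqrt{nm})$.

### 2.4 Computational complexity

Beyond the initial fit, Algorithm 1 uses $O(mp)$ bits and $O(np+mp^2)$ arithmetic operations. Table 1 compares it with the alternatives.

**Table 1.** Summary size and interval length when $s\log p=o(\sqrt n)$.

| Method | Bits | Length | Designs |
|---|---|---|---|
| Lasso with its $l_2$ error bound | $0$ | $\sqrt{s\log p/n}$ | general |
| Pseudoinverse or ridge | $n^2\log p$ | $n^{-1/2}$ | symmetric |
| Algorithm 1 | $mp$ | $n^{-1/2}+s\log p/\sqrt{nm}$ | general |

## 3 Theoretical results

### 3.1 Assumptions

**Assumption 1.** For a fixed $\zeta<1/2$, we have $3\le s\le p^\zeta$ and $C_0s\log p\le n\le p$. The constants $C_0\ge1$ and $C_\lambda\ge9$ are sufficiently large, and $p$ is sufficiently large given all constants.

**Assumption 2.** For a fixed $\kappa>1$, the parameters lie in

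$$
\mathcal P=\big\{(\beta,\Sigma,\sigma):\ \|\beta\|_0\le s,\ \ \kappa^{-1}I_p\preceq\Sigma\preceq\kappa I_p,\ \ 0<\sigma\le1\big\}.
$$

This is the sparse regime of Cai and Guo (2017). The constant $\kappa$ may be arbitrarily close to one, so the lower bounds apply to arbitrarily small fixed departures from spherical symmetry.

Fix $\alpha\in(0,1/2)$. A procedure is *valid* if $P(\beta_j\in\mathrm{CI}_j)\ge1-\alpha$ for every $j$ and every parameter in $\mathcal P$. For integers $B,T\ge1$, define

$$
L(B,T)=\inf_{\text{valid }(B,T)\text{-procedures}}\ \sup_{\mathcal P}\ \max_{j}\ \mathrm E\,|\mathrm{CI}_j|.
$$

Simultaneous coverage implies validity, so the lower bounds also apply to simultaneous intervals.

### 3.2 Theorems

Our main result determines the rate for one pass at every memory size.

**Theorem 1.** *Under Assumptions 1 and 2, with $m_B$ as in (1),*

$$
L(B,1)\asymp\frac1{\sqrt n}+\frac{s\log p}{\sqrt{n\,m_B}}.
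$$

The proof is in Appendix B.1. The lower bound holds for the average length of the $p$ intervals at $\beta=0$. It uses only covariance matrices that are block diagonal after a permutation, with blocks of size at most $s$. Assuming that $\Sigma$ and $\Sigma^{-1}$ have $s$-sparse rows would therefore not change the rate.

The second term is a product of two detection limits. A group of $s$ variables can have a correlation of order $\sqrt{s\log p/n}$ with the response without being visible in the sample. The same group can have a correlation of order $\sqrt{s\log p/m_B}$ with an earlier variable without being visible from the summary. Together, the two correlations shift a coefficient by their product.

For summaries of the size used in (2), Theorem 1 has two consequences. Root-$n$ intervals are impossible once $n^2=o(ps^2\log p)$. If $p\ge n^2/s$, no such summary improves on the rate $\sqrt{s\log p/n}$ of the uncorrected lasso. In these regimes, a restriction on the design, such as symmetry, is needed for every method of this size.

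The next theorem supplies the upper bound.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $c_0$ is sufficiently small, and $c_0^{-2}\log p\le m\le n/2$. Algorithm 1 with $C_2mp$ bits, for a suitable constant $C_2$, satisfies*

$$
\sqrt n(\hat\beta-\beta)=Z+\Delta,\qquad Z\mid X,U\sim N(0,\Omega).
$$

*With probability $1-O(p^{-1})$, uniformly over $\mathcal P$,*

$$
\max_j\Omega_{jj}\le C,\qquad \|\Delta\|_\infty\le C\,\frac{s\log p}{\sqrt m}.
$$

The proof is in Appendix B.2. The remainder vanishes for all coefficients at once if $m/(s\log p)^2\to\infty$, however large $n$ is. Theorems 1 and 2 together show that no summary improves in rate on keeping a few rounded observations and the residual correlations.

The last theorem allows the variables to be revisited.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $TB\le p^{1-\epsilon}$ and $s\min\{n,TB\}\le p^{1-\epsilon}$ for a fixed $\epsilon>0$, then*

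$$
L(B,T)\asymp\sqrt{\frac{s\log p}{n}}.
$$

*(ii) For every $B$ and $T$,*

$$
L(B,T)\ge c\,\sqrt{\frac{\log(2+p/B)}{n}}.
$$

The proof is in Appendix B.3. The lower bound in part (i) holds at $\beta=0$ and $\Sigma=I_p$. A valid procedure must thus report long intervals even when the design is exactly spherical, because it cannot verify this within its memory. Part (ii) holds even if the summary is an arbitrary function of the full data.

## 4 Conclusion

A summary whose size is essentially independent of the number of variables supports debiasing only under restrictions on the design. For general well-conditioned Gaussian designs, each bit stored per variable is worth, up to constants, one observation for constructing the approximate inverse. One-pass root-$n$ inference is possible exactly when both $n$ and $B/p$ are at least of order $(s\log p)^2$.

The results concern rates, and we have not tuned the constants or run simulations. The order of the columns is fixed in advance. The cost of the initial lasso is not counted, which strengthens the lower bounds and is a premise of the upper bound. For $T\ge2$, we do not determine the rate between the range of Theorem 3(i) and the memory size at which one pass already attains the unrestricted rate.

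## Appendix A Preliminary results

Terms $o(1)$ vanish as $p\to\infty$, uniformly under the stated assumptions.

### A.1 Standard inequalities

**Lemma A.1** (Nelson, 1973). *Let $\mathsf T_\tau f(x)=\mathrm Ef(\tau x+\sqrt{1-\tau^2}\,\xi)$, where $\xi$ is standard Gaussian and $0\le\tau\le1$. For $a\ge0$, we have $\|\mathsf T_\tau f\|_{1+a}\le\|f\|_{1+\tau^2a}$.*

In particular, for jointly Gaussian standard vectors $u,u'$ with cross-covariance $tI$, $0\le t\le1$,

$$
\mathrm E[g(u)g(u')]=\|\mathsf T_{\sqrt t}\,g\|_2^2\le\|g\|_{1+t}^2. \tag{A.1}
$$

**Lemma A.2.** *Let $A$ be a standard Gaussian matrix with $N$ columns, and let $W$ take at most $2^b$ values. Let $v$ be a random unit vector with finitely many values, independent of $(A,W)$, with $\mathrm E[vv^\top]\preceq\lambda I_N$. Then $I(W;Av\mid v)\le\lambda b$. In particular, $N^{-1}\sum_jI(W;Ae_j)\le b/N$.*

Proof: We use the entropic Gaussian Brascamp–Lieb inequality (see Barthe et al., 2011). If orthogonal projections $P_i$ and weights $a_i\ge0$ satisfy $\sum_ia_iP_i\preceq I$, then every law $\nu$ satisfies

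$$
\sum_ia_iD(P_i\nu\,\|\,P_i\mathcal N)\le D(\nu\,\|\,\mathcal N),
$$

where $\mathcal N$ is the standard Gaussian law and $P_i\nu$ is the image of $\nu$. Apply this to the law of $A$ given $W$, with projections $A\mapsto Avv^\top$ and weights $P(v)/\lambda$. Average over $W$ and use $I(W;A)\le b$. ∎

**Lemma A.3** (Wainwright, 2019, Theorems 7.13 and 7.16). *Under Assumptions 1 and 2, with probability $1-O(p^{-1})$,*

$$
\|\hat\beta^{\rm lasso}-\beta\|_1\le Cs\sqrt{\log p/n},\qquad \|\hat\beta^{\rm lasso}-\beta\|\le C\sqrt{s\log p/n}.
$$

**Lemma A.4.** *Let $P_0$ be a model in $\mathcal P$ with $\beta=0$. For each $j$ in a set $J$, let $\bar P_j$ be a mixture of models in $\mathcal P$ with $\beta_j=b^*$. For a valid procedure, let $d_j$ be the total variation distance between the laws of $\mathrm{CI}_j$ under $P_0$ and $\bar P_j$. If the average of $d_j$ is at most $\alpha_0=(1-2\alpha)/2$, then the average of $\mathrm E_0|\mathrm{CI}_j|$ is at least $\alpha_0|b^*|$.*

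Proof: Under $P_0$, the interval contains both $0$ and $b^*$ with probability at least $1-2\alpha-d_j$. ∎

### A.2 A family of models

Put $k=s-2$, $q=\lfloor p/(3k)\rfloor$ and $N=kq$, so that $p/4\le N\le p/3$. Divide $\{1,\dots,N\}$ into $k$ groups of size $q$. Let $S$ contain one uniformly and independently chosen index from each group, and let $v_S=k^{-1/2}\sum_{l\in S}e_l$.

For a constant $\rho\in[0,1)$, write

$$
x_{N+j}=\rho x_j+\sqrt{1-\rho^2}\,r_j\quad(j\le N),\qquad A=(x_{2N+1},\dots,x_{3N}).
$$

Under $P_0$, the vectors $y$, $x_1,\dots,x_N$, $r_1,\dots,r_N$ and $x_{2N+1},\dots,x_p$ are independent and standard Gaussian. The model $P_{j,S}$ differs only in that

$$
Av_S=\delta y+\omega r_j+\sqrt{1-\omega^2}\,\xi, \tag{A.2}
$$

where $\xi$ is a new independent standard Gaussian vector. The matrix $A(I_N-v_Sv_S^\top)$ is unchanged. Let $\bar P_j$ be the mixture of $P_{j,S}$ over $S$.

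Under $P_{j,S}$, the rows of $(X,y)$ are independent and identically distributed Gaussian vectors. The pair $(y,Av_S-\omega r_j)$ is independent of the $r_l$, of $A(I_N-v_Sv_S^\top)$, and of the $x_l$ with $l\le N$ or $l>3N$. Hence

$$
X\beta=\frac{\delta}{1-\omega^2+\delta^2}\left(Av_S-\omega\,\frac{x_{N+j}-\rho x_j}{\sqrt{1-\rho^2}}\right),\qquad
\sigma^2=\frac{1-\omega^2}{1-\omega^2+\delta^2}. \tag{A.3}
$$

Thus $\|\beta\|_0\le s$ and $\sigma\le1$. The eigenvalues of $\Sigma$ lie between $(1-\rho)(1-\omega)$ and $(1+\rho)(1+\omega+\delta^2)$. All these models belong to $\mathcal P$ when $\rho,\omega,\delta$ are below a constant depending on $\kappa$.

We always take $\delta^2=c_1k\log p/n$ in (A.2), with $c_1\le1/16$. Given $y$ with $\|y\|^2\le2n$, each $x_l^\top y/\|y\|$ is normal with variance one and absolute mean at most $\sqrt{\log p}$. The event

$$
\mathcal E=\Big\{\|y\|^2\le2n,\ \ \max_l|x_l^\top y|/\|y\|\le3\sqrt{\log p}\Big\}
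$$

therefore has probability $1-o(1)$ in every model. Since $C_\lambda\ge9$, the lasso is zero on $\mathcal E$.

When bounding $d_j$, we may consequently run the procedure with $(\hat\beta^{\rm lasso},\hat\varepsilon)$ replaced by $(0,y)$, at a cost of $o(1)$. We do so in all lower bounds. We write $\mathcal F$ for the seed, $y$, and the columns $x_l$ with $l\le N$ or $l>3N$.

## Appendix B Proofs of the main theory

### B.1 Proof of Theorem 1

The first lemma shows that a correlation with a partly known vector can be hidden among the columns of $A$.

**Lemma B.1.** *Let $w\in\mathbb R^n$ have a density $f\le e^K$, and fix $\mu\in\mathbb R^n$ and $\tau\in[0,1)$. Let $\Gamma$ be the law of a standard Gaussian $n\times N$ matrix $A$ after its component $Av_S$ is replaced by $\mu+\tau w+\sqrt{1-\tau^2}\,\xi$. Here $S$, $w$, the standard Gaussian vector $\xi$ and the original matrix are independent. If $\Gamma_0$ is the standard Gaussian law, then*

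$$
1+\chi^2(\Gamma\,\|\,\Gamma_0)\le\exp\left\{\frac kq\exp\left(\frac{4\tau^2K+2\|\mu\|^2}{k}\right)\right\}.
$$

Proof: Appendix C.1.

Since $k/q\le4p^{2\zeta-1}$, we obtain

$$
4\tau^2K+2\|\mu\|^2\le(\tfrac12-\zeta)k\log p\quad\Longrightarrow\quad \mathrm{TV}(\Gamma,\Gamma_0)=o(1). \tag{B.1}
$$

*Lower bound.* Fix a small $\rho>0$ and set $\omega^2=c_1k\log p/m_B$. Both $\omega^2$ and $\delta^2$ are at most $c_1$. By (A.3), the coefficient of $x_j$ under $P_{j,S}$ is

$$
b^*=\frac{\rho\,\delta\omega}{(1-\omega^2+\delta^2)\sqrt{1-\rho^2}}\ \ge\ c\,\frac{s\log p}{\sqrt{n\,m_B}}.
$$

Let $W$ be the state after column $2N$. For $j\le N$, the interval $\mathrm{CI}_j$ is a function of $(\mathcal F,W,A)$. The pair $(\mathcal F,W)$ has the same law under $P_0$ and $\bar P_j$, so it suffices to compare the conditional laws of $A$.

Let $w_j=(r_j+\xi_j)/\sqrt2$, where $\xi_j$ is an independent standard Gaussian vector. Without changing the law of the data, we can generate (A.2) as

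$$
Av_S=\delta y+\sqrt2\,\omega w_j+\sqrt{1-2\omega^2}\,\xi.
$$

By data processing, $I_j=I(w_j;W\mid\mathcal F)$ is at most $I(r_j;W\mid\mathcal F)$ and at most $I(w_j;r_j)=\frac n2\log2$. Lemma A.2 gives

$$
\frac1N\sum_{j\le N}I_j\le\min\{B/N,n\}\le4m_B.
$$

Let $f_j$ be the density of $w_j$ given $(\mathcal F,W)$. For a constant $C_1$, let $\pi_j$ be the conditional probability that $f_j(w_j)>e^{C_1m_B}$. Since $x\log x\ge-1$, we have $\mathrm E[\log^+f_j(w_j)]\le I_j+1$. By Markov's inequality,

$$
\frac1N\sum_{j\le N}\mathrm E\pi_j\le\frac5{C_1}.
$$

Suppose $\pi_j\le1/2$ and $\|y\|^2\le2n$. Conditioning $w_j$ on $f_j(w_j)\le e^{C_1m_B}$ changes the law of $A$ by at most $\pi_j$ in total variation. It leaves $w_j$ with a density bounded by $2e^{C_1m_B}$.

Apply Lemma B.1 with $K=C_1m_B+\log2$, $\tau^2=2\omega^2$ and $\mu=\delta y$. Then

$$
4\tau^2K+2\|\mu\|^2\le c_1(8C_1+12)\,k\log p,
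$$

so (B.1) applies when $c_1$ is small given $C_1$. As $P(\pi_j>1/2)\le2\mathrm E\pi_j$,

$$
\frac1N\sum_{j\le N}d_j\le\frac{15}{C_1}+o(1).
$$

Take $C_1=30/\alpha_0$. Lemma A.4 gives $L(B,1)\ge c\,s\log p/\sqrt{n\,m_B}$. The bound $L(B,1)\ge cn^{-1/2}$ follows from Theorem 3(ii), whose proof does not use Theorem 1.

*Upper bound.* Let $m=\lfloor\min\{n/2,B/(C_2p)\}\rfloor$. If $m\ge c_0^{-2}s\log p$, then $m_B\le Cm$. The intervals of Section 2.3 are then valid by Theorem 2 and have the required length.

Otherwise $m_B\le Cs\log p$. In that case the intervals $\hat\beta_j^{\rm lasso}\pm C\sqrt{s\log p/n}$ are valid by Lemma A.3 and have the required length. ∎

### B.2 Proof of Theorem 2

**Lemma B.2.** *Under the conditions of Theorem 2, with probability $1-O(p^{-2})$,*

$$
\max_j\|\hat\theta_j\|\le C,\qquad \max_j\|\Sigma\hat\theta_j-e_j\|_\infty\le C\sqrt{\log p/m}.
$$

Proof: Appendix C.2.

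We first check the memory. An integer $k_{tl}$ has a self-delimiting code of $|k_{tl}|+2\le|X_{tl}|+3$ bits. With probability $1-e^{-cmp}$, we have $\sum_{t\le m}\sum_lX_{tl}^2\le2\kappa mp$. By Cauchy–Schwarz, the codes then occupy $O(mp)$ bits. The vector $\tilde z$ takes $O(p\log p)=O(mp)$ bits. For large $C_2$, overflow thus has probability at most $e^{-cmp}$.

Let $X_2,\varepsilon_2$ contain the last $n_2=n-m$ observations. Put $\hat\Sigma_2=X_2^\top X_2/n_2$ and $h=\hat\beta^{\rm lasso}-\beta$. Define $Z_j=\sqrt n\,\hat\theta_j^\top X_2^\top\varepsilon_2/n_2$. Given $(X,U)$, the vector $Z$ is centered Gaussian with

$$
\Omega_{jj}=\sigma^2(n/n_2)\,\hat\theta_j^\top\hat\Sigma_2\hat\theta_j.
$$

In the absence of overflow,

$$
\Delta_j=\sqrt n\,(e_j-\hat\Sigma_2\hat\theta_j)^\top h+\sqrt n\,\hat\theta_j^\top(\tilde z-z). \tag{B.2}
$$

The vectors $\hat\theta_j$ are independent of $X_2$. Bernstein's inequality, Lemma B.2 and a union bound show that, with probability $1-O(p^{-1})$, for all $j$,

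$$
\hat\theta_j^\top\hat\Sigma_2\hat\theta_j\le C,\qquad \|(\hat\Sigma_2-\Sigma)\hat\theta_j\|_\infty\le C\sqrt{\log p/n}.
$$

This bounds $\Omega_{jj}$. Together with Lemmas A.3 and B.2, it bounds the first term of (B.2) by $Cs\log p/\sqrt m$.

With probability $1-O(p^{-1})$, the norms of $\varepsilon$ and all columns are at most $C\sqrt n$. Then $\|z\|_\infty\le C(1+\|h\|_1)\le p$, so the rounding error is at most $p^{-2}$. Since $\|\hat\theta_j\|_1\le c_0/\eta\le\sqrt m$, the second term of (B.2) is at most $\sqrt{nm}\,p^{-2}\le m^{-1/2}$. ∎

### B.3 Proof of Theorem 3

*Part (i).* The upper bound follows from Lemma A.3. For the lower bound, take $\rho=0$, so that $x_{N+j}=r_j$, and fix a small $\omega\in(0,\alpha_0/2]$. By (A.3), the coefficient of $r_j$ under $P_{j,S}$ has magnitude at least $c\sqrt{s\log p/n}$. We compare $P_0$ and $\bar P_j$ through two intermediate laws.

Let $Q$ be the mixture $\bar P_j$ with $\omega=0$. It does not depend on $j$. Conditionally on $y$, (B.1) with $\tau=K=0$ gives $\mathrm{TV}(P_0,Q)=o(1)$ for small $c_1$.

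Next, split every column into its coordinate along $y/\|y\|$ and its $n-1$ orthogonal coordinates. Let $P_j'$ be obtained from $\bar P_j$ by setting $\omega=0$ in the coordinate of (A.2) along $y$ only. This changes the correlation of a single bivariate normal vector. By Pinsker's inequality, $\mathrm{TV}(\bar P_j,P_j')\le\omega$.

It remains to compare $Q$ and $P_j'$. Let $\mathcal G$ consist of $\mathcal F$ and the coordinates along $y$ of all columns. Let $A^\perp$ and $R^\perp$ collect the orthogonal coordinates of $A$ and $(r_1,\dots,r_N)$. The law of $(\mathcal G,S)$ is the same under $Q$ and $P_j'$.

Given $(\mathcal G,S)$, both matrices are standard Gaussian. Under $Q$ they are independent. Under $P_j'$ they depend on each other only through $u=A^\perp v_S$ and $r=R^\perp e_j$.

Let $\Pi$ list the states after columns $2N$ and $3N$ in every pass, which takes $2TB$ bits. The interval $\mathrm{CI}_{N+j}$ is a function of $(\mathcal G,\Pi,r)$. Given $\mathcal G$, each recorded state is determined by the previous one and only one of the two matrices. Each value of $\Pi$ therefore corresponds to a product set in $(A^\perp,R^\perp)$.

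Let $f$ and $g$ be the densities of $u$ and $r$ given $(\mathcal G,S,\Pi)$ under $Q$. For any event $E$ determined by $(\mathcal G,\Pi,r)$, the product structure gives

$$
P_j'(E)\ge\mathrm E_Q\int f(u)\,g(r)\,1_E\,d\mathcal N_\omega(u,r),
$$

where $\mathcal N_\omega$ is the joint law of two standard Gaussian vectors with cross-covariance $\omega I$. Pointwise,

$$
fg1_E\ \ge\ \min(f,1)\min(g,1)1_E\ \ge\ g1_E-(g-1)_+-(1-f)_+.
$$

Each term on the right involves only one of $u$ and $r$. Integrating and using Pinsker's inequality,

$$
Q(E)-P_j'(E)\le\sqrt{I_Q(\Pi;r\mid\mathcal G)}+\mathrm E_Q\|(1-f)_+\|_1. \tag{B.3}
$$

By Lemma A.2, the first term averages over $j$ to at most $\sqrt{2TB/N}=o(1)$. The next lemma handles the second.

**Lemma B.3.** *Under the conditions of Theorem 3(i), if $c_1$ is sufficiently small, then $\mathrm E_Q\|(1-f)_+\|_1=o(1)$.*

Proof: Appendix C.3.

Taking the supremum over $E$ in (B.3), the average of $d_{N+j}$ is at most $\omega+o(1)\le\alpha_0$. Lemma A.4 proves part (i).

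*Part (ii).* Fix a small $\rho>0$. Define $P_j$ from $P_0$ by setting $r_j=\delta y+\xi$, now with $\delta^2=c_1\log(2+p/B)/n$ and $c_1\le1/16$. Then $X\beta=\delta r_j/(1+\delta^2)$, so the coefficient of $x_j$ has magnitude at least $c\delta$. For small $c_1$ this model lies in $\mathcal P$, and $\mathcal E$ again has probability $1-o(1)$.

Let $W$ be the final state, so that $\mathrm{CI}_j$ is a function of $(\mathcal F,W)$. Condition on $\mathcal F$ with $\|y\|^2\le2n$. The likelihood ratio is $\Lambda(r_j)=\exp(\delta y^\top r_j-\delta^2\|y\|^2/2)$, and

$$
\|\Lambda\|_2^2=e^{\delta^2\|y\|^2}\le(2+p/B)^{1/8}.
$$

Let $f_j$ be the density of $r_j$ given $W$ under $P_0$. By Cauchy–Schwarz and $\mathrm E_0f_j=1$, the total variation distance between the two laws of $W$ is at most

$$
\mathrm E_0\int\Lambda\,|f_j-1|\,d\mathcal N\le\sqrt2\,\|\Lambda\|_2\,\big(\mathrm E_0\|f_j-1\|_1\big)^{1/2}.
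$$

By Pinsker's inequality and Lemma A.2, the average of $d_j$ is at most

$$
C(2+p/B)^{1/16}(B/p)^{1/4}+o(1).
$$

This is below $\alpha_0$ when $p/B\ge C_3$, for a constant $C_3$ that does not depend on $c_1$. If $p/B<C_3$, the full data satisfy $D(P_j\|P_0)=n\delta^2/2\le c_1\log(2+C_3)/2$. Then $d_j\le\alpha_0$ for small $c_1$. Lemma A.4 completes the proof. ∎

## Appendix C Proofs of the lemmas

### C.1 Proof of Lemma B.1

Put $h=\mathsf T_\tau f$. The replaced component has density

$$
g(u)=h(u-\mu)\exp(\mu^\top u-\|\mu\|^2/2),
$$

and $d\Gamma/d\Gamma_0=\mathrm E_S\,g(Av_S)$. For $0<t\le1$, a change of variables and Hölder's inequality with exponents $(1+2t)/(1+t)$ and $(1+2t)/t$ give

$$
\|g\|_{1+t}^{1+t}=\mathrm E\big[h(\xi)^{1+t}e^{t\mu^\top\xi+t\|\mu\|^2/2}\big]\le\|h\|_{1+2t}^{1+t}\,e^{t(1+t)\|\mu\|^2}.
$$

Since $\|f\|_1=1$ and $f\le e^K$, Lemma A.1 gives $\|h\|_{1+2t}\le\|f\|_{1+2t\tau^2}\le e^{2t\tau^2K}$. Hence

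$$
\|g\|_{1+t}^2\le e^{ta},\qquad a=4\tau^2K+2\|\mu\|^2,
$$

and this also holds at $t=0$.

Let $S'$ be an independent copy of $S$. Under $\Gamma_0$, the vectors $Av_S$ and $Av_{S'}$ have cross-covariance $tI_n$ with $t=|S\cap S'|/k$. The overlap $|S\cap S'|$ is binomial with parameters $k$ and $1/q$. By (A.1),

$$
1+\chi^2(\Gamma\,\|\,\Gamma_0)\le\mathrm E\,e^{a|S\cap S'|/k}=\Big(1+\frac{e^{a/k}-1}{q}\Big)^k\le\exp\Big(\frac kq\,e^{a/k}\Big).\qquad∎
$$

### C.2 Proof of Lemma B.2

Given $X$, the errors $k_{tl}-U_{tl}-X_{tl}$ are independent and uniform on $[-\frac12,\frac12]$. Hence the $\tilde x_t$ are independent subgaussian vectors with covariance $\Sigma+I_p/12$. It follows that $\mathrm EH_t=\Sigma$, and that $e_l^\top H_t\theta$ has subexponential norm at most $C\|\theta\|$ for fixed $\theta$.

Fix $j$, and let $\mathrm E_t$ denote expectation given $H_1,\dots,H_{t-1}$. We have $\eta\le c_0$ and $\eta\|\theta_t\|\le\eta\|\theta_t\|_1\le c_0$. Write $g_t=e_j-H_t\theta_t$. For small $c_0$, subexponential moment bounds give

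$$
\mathrm E_te^{\pm\eta g_{t,l}}\le1\pm\eta\,\mathrm E_tg_{t,l}+C_4\eta^2(1+\|\theta_t\|^2), \tag{C.1}
$$

$$
\mathrm E_te^{\pm\eta e_l^\top(H_t-\Sigma)\theta_t}\le e^{C_4\eta^2\|\theta_t\|^2}, \tag{C.2}
$$

where $C_4$ depends only on $\kappa$.

Let $\Phi_t=\sum_l\cosh(\eta G_{t,l})$. By (C.1) and the definition of $\theta_t$,

$$
\mathrm E_t\Phi_t\le\Phi_{t-1}\Big\{1+\frac{\eta^2}{c_0}\,\theta_t^\top(e_j-\Sigma\theta_t)+C_4\eta^2(1+\|\theta_t\|^2)\Big\}.
$$

Now $\theta^\top(e_j-\Sigma\theta)\le\kappa/2-\|\theta\|^2/(2\kappa)$. Choose $c_0$ with $1/(2\kappa c_0)\ge C_4+1$. Then

$$
\mathrm E_t\Phi_t\le\Phi_{t-1}\exp\{\eta^2(C-\|\theta_t\|^2)\}.
$$

As $\theta_t$ is predictable, $\Phi_t\exp\{\eta^2\sum_{i\le t}(\|\theta_i\|^2-C)\}$ is a supermartingale starting at $p$. Recall that $m\eta^2=\log p$. By Markov's inequality, with probability at least $1-p^{-3}$,

$$
\log\Phi_m+\eta^2\sum_{t\le m}\|\theta_t\|^2\le C\log p.
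$$

Since $\log\Phi_m\ge\max\{0,\eta\|G_m\|_\infty-\log2\}$, this implies

$$
\|G_m\|_\infty\le Cm\eta,\qquad \sum_{t\le m}\|\theta_t\|^2\le Cm. \tag{C.3}
$$

Next, let $V=\sum_{t\le m}(H_t-\Sigma)\theta_t$. By (C.2), each variable $\exp(\pm\eta V_l-C_4\eta^2\sum_t\|\theta_t\|^2)$ has mean at most one. Markov's inequality and a union bound show that, outside a further event of probability $2p^{-3}$, (C.3) implies $\|V\|_\infty\le Cm\eta$.

Finally, $m(e_j-\Sigma\hat\theta_j)=G_m+V$ and $\|\hat\theta_j\|^2\le m^{-1}\sum_t\|\theta_t\|^2$. A union bound over $j$ completes the proof. ∎

### C.3 Proof of Lemma B.3

We work under $Q$ and condition on $\mathcal G$. The event $\mathcal E$ is determined by $\mathcal G$ and has probability $1-o(1)$, so we assume it holds. By Pinsker's inequality, it suffices to show that $I(\Pi;A^\perp v_S\mid S)=o(1)$ uniformly on $\mathcal E$.

Given $y$ and $S$, the coordinates $z_l=(Ae_l)^\top y/\|y\|$ are independent $N(a1\{l\in S\},1)$, where $a=\delta\|y\|/\sqrt k\le\sqrt{2c_1\log p}$. Given $\mathcal G$, the choices in the $k$ groups are therefore independent, with probabilities $\pi_l\propto e^{az_l}$ within each group. They are also independent of $(A^\perp,\Pi)$.

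For small $c_1$, on $\mathcal E$,

$$
\max_l\pi_l\le p^{6\sqrt{2c_1}}/q\le p^{\epsilon/4}/q.
$$

Consequently,

$$
\mathrm Ev_S=\frac{\pi}{\sqrt k},\qquad \|\mathrm Ev_S\|^2\le\frac{p^{\epsilon/4}}{q},\qquad
\mathrm{Cov}(v_S)\preceq\frac{\mathrm{diag}(\pi)}{k}\preceq\frac{p^{\epsilon/4}}{N}I_N. \tag{C.4}
$$

If $TB\le n$, Lemma A.2 and (C.4) give

$$
I(\Pi;A^\perp v_S\mid S)\le4TB\,p^{\epsilon/4}/q\le CsTB\,p^{\epsilon/4-1}=o(1).
$$

If $TB>n$, we first remove the mean direction $e=\pi/\|\pi\|$. Since $\|\pi\|^2\ge k/q$,

$$
(e^\top v_S)^2\le\frac{k\max_l\pi_l^2}{\|\pi\|^2}\le\frac{p^{\epsilon/2}}{q}\le\frac12.
$$

Let $v_S'$ be the normalized projection of $v_S$ onto the orthogonal complement of $e$. This projection annihilates $\mathrm Ev_S$, so (C.4) gives $\mathrm E[v_S'v_S'^\top]\preceq2p^{\epsilon/4}I_N/N$. By the chain rule,

$$
I(\Pi;A^\perp v_S\mid S)\le I(A^\perp e;A^\perp v_S\mid S)+I(\Pi;A^\perp v_S'\mid A^\perp e,S).
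$$

The first term equals $-\frac{n-1}2\,\mathrm E\log\{1-(e^\top v_S)^2\}$, which is at most $np^{\epsilon/2}/q$. For the second, apply Lemma A.2 on the orthogonal complement of $e$, conditionally on $A^\perp e$. This gives the bound $4TB\,p^{\epsilon/4}/N$. The sum is at most

$$
C\big(ns\,p^{\epsilon/2-1}+TB\,p^{\epsilon/4-1}\big)=o(1).\qquad∎
$$
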